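# Bounded Error from One Leader under Link Noise: Asymmetric Weights for Planar Deployments and Ahlfors-Regular Networks of Dimension Above One

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the followers in a multi-agent system (MAS) weight noisy links by their inverse variances, the mean-square error of each follower is half its effective resistance to the leaders. In two dimensions, bounded average error then requires a constant fraction of all agents to be leaders. In this paper, we show that one leader suffices under other weights, with a protocol that remains linear, memoryless and nonnegative. We assume bounded noise intensities and study two cases. The first is a bounded-degree network that covers a square or a torus, with hop distance comparable to physical distance. Adding a fixed circulation of size $\eta$ to weights that are bounded above and below on the existing links gives every follower error $O(\log(2/\eta))$, for every network size and every nonempty leader set. The symmetric part of the weights may vary arbitrarily in time within fixed bounds, and the order in $\eta$ is optimal on the lattice. The second case is a static network whose balls of radius $r$ contain $\Theta(r^\alpha)$ agents. For every $\alpha>1$, bounded error is achieved when each follower averages at most two agents within three hops. For $\alpha=1$, no static nonnegative weights of bounded range and unit total gain achieve it with one leader. The upper bounds also allow disturbances at every follower.

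## I. Introduction

A multi-agent system (MAS) is a network of agents that adjust their states using measurements of their neighbors. In a leader-follower system, a few agents hold prescribed states and the others align with them. Measurement noise travels through the network along with the leaders' inputs, so a follower far from every leader may have a large error.

Clark, Bushnell and Poovendran [1] studied how to place leaders against this error. Following [2], they let each follower weight its links by their inverse noise variances, which gives the best local estimate. The error of a follower is then half its effective resistance to the leader set. They proved that this error is supermodular, and derived greedy selection algorithms for static and time-varying networks.

Even an optimal placement is limited by the growth of the resistance. In a planar network of $n$ agents with $k$ leaders, the average error is at least of order $\log(n/k)$. The same logarithm is the known limit on the coherence of two-dimensional lattices under spatially invariant feedback [3], and bounded error is usually associated with three or more dimensions.

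The best local estimate, however, need not give the best network. In this paper, we keep the protocol of [1] and ask how many leaders are needed when its weights may be chosen. Noise entering at one point reaches a follower along many routes. If these routes have very different travel times, the follower averages the noise over a long period. We construct weights that produce such differences at every length scale. Assuming bounded noise intensities, we make the following contributions:

- For static networks that are doubling and contain no large ball resembling a line, we construct weights under which every follower has bounded error, for any nonempty leader set. Each follower averages at most two agents within three hops, and the tracking delay is almost linear in the largest distance to the leaders (Theorem 1).
- For Ahlfors-regular networks with noise intensities also bounded below, we show that the critical dimension for static, nonnegative, unit-gain weights of bounded range is one. The inverse-variance weights fail in every dimension up to and including two (Theorem 2 and Corollary 1).
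- For bounded-degree deployments in a square or torus, we show that an arbitrarily small fixed perturbation of the weights on the existing links bounds the error. One perturbation serves every leader set and every time variation of the symmetric weights within fixed upper and lower bounds (Theorem 3). Its dependence on the size of the perturbation has optimal order on the lattice (Theorem 4).

Section II reviews related work, and Section III gives the model. Sections IV and V treat static and dynamic networks, respectively. Section VI concludes the paper. Two technical proofs are given in the appendices.

## II. Related Work

Leader selection under noise has been approached through greedy methods [1], [4], convex relaxation [5], and fast Laplacian solvers [6]. These works take the weights as given, so they cannot improve on the growth of the resistance.

The dependence of the error on dimension was established in [3] for spatially invariant feedback. It was extended to fractal graphs in [7], and to spatially invariant controllers with one additional state in [8]. Formulas for general reversible protocols appear in [9], where the nonreversible case is left open.

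Asymmetric weights are known to help. Small mistuning improves stability margins [10]. On a line, looking only ahead reduces the error per agent from order $n$ to order $\sqrt n$, and optimized nonuniform gains were studied numerically in [11]. For uniformly directed lattices, the error still diverges in two dimensions [12]. We know of no earlier proof that static nonnegative local weights can bound the error in dimension two or below.

The mechanism of Section V is due to Matheron and de Marsily [13], who showed that layered flows spread particles faster than diffusion. Related results include the transience of randomly oriented lattices [14], enhanced dissipation by rough shear flows [15], and long-range order in two dimensions under shear [16]. Our proof combines Nash's method [17] with the idea, familiar from kinetic equations [18], of treating diffusion as a source term in a transport equation. This allows irregular networks and arbitrary time variation.

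Section IV uses the idea behind the unpredictable paths of [19], that randomness at all scales makes two walks meet rarely. It also uses the two opposite lanes of [20]. Here all randomness and direction must be encoded in the walk's position, since each agent stores one number. Our non-flatness condition is a graph version of that in [21].

## III. Preliminaries and Background

### A. System Model

Let $G=(V,E)$ be a connected graph on $n$ agents, with hop distance $d$ and balls $B(v,r)$. A desired state $x^*$ determines offsets $r_{ij}=x_i^*-x_j^*$. Each agent in the leader set $S$ holds its desired state. Each follower obeys

$$\dot x_i=-\sum_j W_{ij}\,(x_i-x_j-r_{ij}+\epsilon_{ij})+w_i,\qquad W_{ij}\ge0. \tag{1}$$

The link noises $\epsilon_{ij}$, one for each ordered pair, and the disturbances $w_i$ are independent white noises with intensities $\nu_{ij}$ and $\mu_i$. The case $\mu=0$ is the model of [1]. Throughout, $\nu_{ij}\le\Gamma$ and $\mu_i\le\Gamma$ for a constant $\Gamma\ge1$.

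We say that $i$ *listens to* $j$ if $W_{ij}>0$. The weights have *range* $h$ if this implies $d(i,j)\le h$. The *gain* of $i$ is $g_i=\sum_jW_{ij}$. The inverse-variance weights of [1] have range one and unit gain:

$$W^{\rm iv}_{ij}=\nu_{ij}^{-1}/D_i,\qquad D_i=\sum_{j:(i,j)\in E}\nu_{ij}^{-1}.$$

When $\mu=0$, lowering all gains reduces the error at the cost of speed. Our results do not use this effect. They allow unit gains and hold when $\mu>0$.

The letters $c,C$ denote positive constants that depend only on the parameters named in the statement. They never depend on $n$, $S$ or the perturbation size $\eta$. The norm $\|\cdot\|$ is Euclidean.

### B. Quantifying System Error

**Definition 1.** Starting from $x(0)=x^*$, the error of follower $u$ is
$$R(W,S,u)=\sup_{T>0}\mathbf E\,(x_u(T)-x_u^*)^2.$$

Consider the random walk that jumps from $i$ to $j$ at rate $W_{ij}$ and is killed on reaching $S$. Let $p_t(u,\cdot)$ be its distribution at time $t$ when started at $u$.

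**Lemma 1.** *For static weights,*
$$R(W,S,u)=\int_0^\infty\sum_{v\notin S}q_v\,p_t(u,v)^2\,dt,\qquad q_v=\mu_v+\sum_j\nu_{vj}W_{vj}^2. \tag{2}$$
*For time-varying weights, the mean-square error at time $T$ is the same integral over $[0,T]$, with the weights and intensities at time $T-t$ used at time $t$.*

*Proof.* The deviation $x-x^*$ solves a linear system whose transition matrix from time $T-t$ to time $T$ has entries $p_t(u,v)$. The inputs at different agents are independent, with intensities $q_v$. Apply the Itô isometry. ∎

For static weights, (2) is the steady-state error. When $\mu=0$, the error under $W^{\rm iv}$ is half the effective resistance from $u$ to $S$, with link resistances $\nu_{ij}$ [1, Theorem 1].

The *delay* of $u$ is the expected time for the walk to reach $S$. It equals the steady-state lag of $u$ when the leaders move at unit speed. With unit gain and range $h$, it is at least $d(u,S)/h$.

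### C. Network Geometry

**Definition 2.** $G$ is *Ahlfors $\alpha$-regular* if $\Gamma^{-1}r^\alpha\le|B(v,r)|\le\Gamma r^\alpha$ for all $v$ and all $1\le r\le\operatorname{diam}G$.

**Definition 3.** $G$ is *$M$-doubling* if, for $r\ge1$, every ball of radius $2r$ is covered by $M$ balls of radius $r$. It is *$(\lambda,r_0)$-non-flat* if, for every shortest path $P$, every $v\in P$ and every $r_0\le r\le\operatorname{length}(P)$, some $w\in B(v,r)$ has $d(w,P)\ge\lambda r$.

**Lemma 2.** *An Ahlfors $\alpha$-regular graph with $\alpha>1$ is doubling and non-flat, with constants depending only on $\alpha$ and $\Gamma$.*

*Proof.* For $r\le\operatorname{diam}G$, choose a maximal subset of $B(v,2r)$ with pairwise distances greater than $r$. The balls of radius $r/2$ around its points are disjoint and lie in $B(v,3r)$. The subset therefore has at most $6^\alpha\Gamma^2$ points, which proves doubling.

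Let $\lambda\le1$ and $r\ge1/\lambda$, and suppose that all of $B(v,r)$ is within $\lambda r$ of $P$. Since $P\cap B(v,2r)$ has at most $5r$ vertices, $B(v,r)$ is covered by at most $6/\lambda$ balls of radius $2\lambda r$. Hence $\Gamma^{-1}r^\alpha\le(6/\lambda)\Gamma(2\lambda r)^\alpha$, which fails for small $\lambda$. ∎

Examples include square grids, Sierpiński gasket graphs and Vicsek trees.

**Definition 4.** $G$ is a *planar deployment* if its degrees are at most $\Gamma$ and its agents have positions $z_i$ in a square or flat square torus $X$, such that every point of $X$ is within distance $\Gamma$ of an agent and
$$\Gamma^{-1}|z_i-z_j|\le d(i,j)\le\Gamma(1+|z_i-z_j|).$$

Links may cross. For example, join agents within unit distance of each other. If the degrees are bounded and every point of $X$ is within $1/4$ of an agent, the result is a planar deployment.

## IV. Weight Selection in Static Networks

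### A. Case I – Networks That Are Nowhere One-Dimensional

Let $G$ be $M$-doubling and $(\lambda,r_0)$-non-flat. Fix a multiple $K$ of three with $K\ge\max\{84,\,24/\lambda,\,12r_0\}$, and put $\ell_j=2K^j$.

A *branch of level $j$* over a set $U$ is a path $P=(v_1,\dots,v_{\ell_j})$ with $d(v_t,U)=t$, together with a *base* $v_0\in U$ adjacent to $v_1$. Such a path is a shortest path. Its *cone* is $\bigcup_tB(v_t,t/2)$, which is disjoint from $U$. For $i\le j$, we divide $P$ into consecutive *windows of level $i$*, each with $\ell_i$ vertices.

**Lemma 3.** *Every branch can be completed, inside its cone, to a tree of disjoint branches with the following properties. On each branch $P$ of the tree, each window of level $i\ge1$ has two children. These are branches of level $i-1$ over $P$, with bases in the window. Each such base is more than $6\ell_{i-1}$ from the ends of the window, and from the base of every other child of $P$ of level at least $i-1$.*

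The proof is in Appendix A. We call the initial branch the *trunk* of the tree. The following algorithm covers the network with such trees. Let $\rho(S)=\max_ud(u,S)$.

```
Algorithm static-W: choosing weights for a given leader set
Input: G, nonempty leader set S, integer K
1  U <- S
2  for each j >= 1 with l_j <= rho(S), in decreasing order
3     while some agent is at distance l_j from U
4        choose a maximal set Z of agents at distance exactly l_j
            from U, with pairwise distances at least 2 l_j
5        for each z in Z, take a shortest path from U to z as a
            trunk of level j, and complete it by Lemma 3
6        add all of these trees to U
7  return the weights given by rules (W1)-(W4)
```

The *tour* of a branch is the ordering $v_1,v_3,\dots,v_{\ell_j-1},v_{\ell_j},v_{\ell_j-2},\dots,v_2$. Its odd and even vertices form two *lanes*. We assign the two children of each window to different lanes.

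- **(W1)** Each agent of a branch, except $v_2$, listens to its successor in the tour.
- **(W2)** For each child, let $p$ be the last agent of the assigned lane strictly before the child's base, in the direction of travel. Let $p'$ be the successor of $p$. Then $p$ also listens to the child's $v_1$, and the child's $v_2$ listens to $p'$.
- **(W3)** On a trunk, $v_2$ listens to $v_1$ and to the base $v_0$.
- **(W4)** An agent outside the final set $U$ listens to one neighbor that is closer to $U$.

Each follower divides unit gain equally among the agents it listens to. Bases on a branch are more than 12 apart, so each follower listens to at most two agents. In (W2), $p$ and $p'$ are within two hops and one hop of the base, respectively. The weights therefore have range three.

The associated walk follows the tour of a branch and makes each detour through a child with probability $1/2$. At the end of a trunk, it either repeats the tour or moves to an earlier tree or a leader.

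**Lemma 4.** *The trees are disjoint. At each level, the while loop runs at most $R_0=R_0(M,K)$ times. At termination, every agent is at distance less than $\ell_1$ from $U$.*

*Proof.* The cone of a trunk ending at $z$ avoids $U$ and lies at distance less than $\ell_j$ from $z$. This gives disjointness.

When level $j$ begins, all agents are at distance less than $\ell_{j+1}$ from $U$. Suppose that $d(y,U)\ge\ell_j$ at the start of some round. In that round and each earlier round of this level, a shortest path from $y$ to $U$ contains an agent at distance exactly $\ell_j$ from $U$. By maximality, each of these rounds selects a point of $Z$ within $(K+2)\ell_j$ of $y$. Points selected in different rounds are at least $\ell_j$ apart, so doubling bounds their number. The last claim is the stopping condition. ∎

**Theorem 1.** *Let $G$ be $M$-doubling and $(\lambda,r_0)$-non-flat, and let $\theta>0$. For a suitable constant $K$ and every nonempty $S$, algorithm* **static-$W$** *returns in polynomial time weights of range three and unit gain, with entries in $\{0,\frac12,1\}$. Every follower $u$ satisfies*
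$$R(W,S,u)\le C,$$
*and has delay at most $C\rho(S)^{1+\theta}$. The constant depends only on $M,\lambda,r_0,\theta,\Gamma$.*

*Proof.* The construction uses polynomially many shortest-path computations. Since $q_v\le2\Gamma$, it suffices to bound $\int_0^\infty\|p_t(u,\cdot)\|^2dt$. By Plancherel's theorem, this equals $\pi^{-1}\int_0^\infty\|\hat p(\omega)\|^2d\omega$, where
$$\hat p(\omega)=\int_0^\infty e^{-\mathrm i\omega t}p_t(u,\cdot)\,dt.$$

*Step 1: Composition rules.* An *element* is a stage of the walk with a fixed entry and exit, such as a single agent or a tour with its detours. Start an element at time zero. Let $\xi$ be its duration and $X_t$ the position of the walk. Define
$$\phi=\mathbf Ee^{-\mathrm i\omega\xi},\qquad a(v)=\mathbf E\int_0^\xi e^{-\mathrm i\omega t}1\{X_t=v\}\,dt,\qquad \mathcal N=\|a\|^2.$$
We call $\mathcal N$ the *energy*. Note that $|a(v)|$ is at most the expected number of visits to $v$. The Markov property gives the following rules.

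| Operation | Resulting $\phi$ | Resulting energy |
|---|---|---|
| Two disjoint elements in series | $\phi_1\phi_2$ | $\mathcal N_1+\lvert\phi_1\rvert^2\mathcal N_2$ |
| An element taken with probability $1/2$ | $(1+\phi)/2$ | $\mathcal N/4$ |
| An element run $k\ge0$ times with probability $2^{-k-1}$ | $1/(2-\phi)$ | $\mathcal N/\lvert2-\phi\rvert^2$ |

The last row is the *repeat element* of a trunk. We also use the identity
$$1-\left|\tfrac{1+\phi}2\right|^2=\tfrac12(1-|\phi|^2)+\tfrac14|1-\phi|^2. \tag{3}$$

*Step 2: Moments.* Consider one lane of a level-$i$ window, with its detours through children of level below $i$. Let $\tau_i$ be the number of agents visited in traversing it. Then $\tau_0=1$, and $\tau_i$ is the sum of $K$ or $K+2$ independent copies of $\tau_{i-1}$, each with probability $1/2$. Hence its mean is
$$T_i=(K+1)^i.$$
Also $\operatorname{Var}\tau_i=(K+1)\operatorname{Var}\tau_{i-1}+T_{i-1}^2$, which is at most $T_i^2$ by induction.

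The sum of the squared probabilities of visiting its agents satisfies $A_i=KA_{i-1}+\frac14\cdot2A_{i-1}$. Thus
$$A_i=(K+\tfrac12)^i.$$
The gap between $A_i$ and $T_i$ is the source of the improvement.

A tour of level $i$ consists of two such lanes, so its energy is at most $2A_i$. The holding times are exponential with mean one, so its duration satisfies $\mathbf E\xi=2T_i$ and $\mathbf E\xi^2\le6T_i^2+2T_i\le8T_i^2$. Its transform $\phi$ therefore satisfies
$$|1-\phi|\ge2\omega T_i-4\omega^2T_i^2\ge\omega T_i\qquad\text{if }\omega T_i\le\tfrac14. \tag{4}$$

*Step 3: Long tours have small energy.* Fix $0<\omega\le1/4$, and let $i\ge1$ be the largest integer with $\omega T_{i-1}\le1/4$. Then $\omega T_{i-1}>1/(4(K+1))$. Put
$$\delta=\frac1{64(K+1)^2},\qquad \Lambda=\frac{2A_i}\delta.$$

A *block* is one lane of a level-$i$ window, with all detours that start from its agents. It contains a detour through a child of level $i-1$. By (3) and (4), every block has
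$$|\phi|^2\le1-\delta. \tag{5}$$
By the separation in Lemma 3, a block contains at most one detour through a child of level $i$ or higher.

We claim that every block, and every tour of level at least $i$, satisfies
$$\mathcal N\le\Lambda(1-|\phi|^2). \tag{6}$$
The series rule preserves (6), and such a tour is a series of blocks. We can therefore use induction on the level of the branch, checking only blocks.

The agents of a block outside a child of level at least $i$ contribute energy at most $A_i$. By (5), this is at most $\frac\Lambda2(1-|\phi|^2)$. If there is such a child, let $\psi$ be the transform of its tour. By induction and (3), its contribution is at most
$$\tfrac\Lambda4(1-|\psi|^2)\le\tfrac\Lambda2\left(1-\left|\tfrac{1+\psi}2\right|^2\right)\le\tfrac\Lambda2(1-|\phi|^2).$$
This proves (6).

Call an element *good* if it is a complete block, or the repeat element of a trunk of level at least $i$. Every good element has $\mathcal N\le\Lambda$ and satisfies (5). For a repeat element, this holds because the tour contains at least two blocks, so its transform has modulus at most $1-\delta$, and $(1+\delta)^{-2}\le1-\delta$. Any final part of a block has energy at most $A_i+\Lambda/4\le\Lambda$.

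*Step 4: The route from $u$.* The walk first visits fewer than $\ell_1$ agents governed by (W4). It then passes through a fixed sequence of trees. By Lemma 4, their trunks have nondecreasing levels, with at most $R_0$ of each level.

Within a tree, the walk completes the tour of its current branch, then the rest of the parent's tour, and so on up to the trunk. These branches have strictly increasing levels. It then runs the repeat element. Split each remaining tour of level at least $i$ into a final part of a block, followed by complete blocks. This expresses the route as a fixed sequence of elements, and each agent belongs to at most two of them. Consequently,
$$\|\hat p(\omega)\|^2\le2\sum_k\mathcal N_k\prod_{k'<k}|\phi_{k'}|^2. \tag{7}$$

Every run of consecutive elements that are not good has total energy at most $C\Lambda$, for the following reasons.

- The initial agents contribute at most $\ell_1$.
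- A tree with a trunk of level $l<i$ contributes at most $\sum_{l'\le l}2A_{l'}+2A_l\le5A_l$. All such trees together contribute at most $CA_i$.
- In any other tree, the branches of level below $i$ contribute at most $\sum_{l<i}2A_l\le A_i$. Each such tree ends with a good element.
- After leaving a child of level at least $i$, the walk traverses a complete block of the parent, because the base is more than $6\ell_i$ from the ends of the parent. A run therefore contains at most two partial blocks.

Each good element multiplies the product in (7) by at most $1-\delta$. Hence $\|\hat p(\omega)\|^2\le C\Lambda/\delta\le CA_i$. Since $T_i\le C/\omega$, we obtain
$$\|\hat p(\omega)\|^2\le C\omega^{-\log(K+1/2)/\log(K+1)},\qquad0<\omega\le\tfrac14.$$
This bound is integrable at zero.

For $\omega>1/4$, summing over the steps of the walk gives
$$\|\hat p(\omega)\|\le\sum_{k\ge1}(1+\omega^2)^{-k/2}\le C/\omega.$$
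This proves the error bound.

Finally, the expected time spent in a tree with a trunk of level $l$ is at most $5T_l$. Since $\ell_l\le\rho(S)$, the delay is at most $C\rho(S)^{\log(K+1)/\log K}$. Choose $K$ so that the exponent is at most $1+\theta$. ∎

### B. Case II – Networks That Need Many Leaders

**Theorem 2.** *Suppose that $\nu_{ij}\ge1/\Gamma$ for all pairs.*

*(a) If $|B(v,r)|\le\Gamma r^2$ for all $v$ and $r\ge1$, then $R(W^{\rm iv},S,u)\ge c\log d(u,S)$.*

*(b) Suppose that $|B(v,r)|\le\Gamma r$ for all $v$ and $r\ge1$. Let $W$ be static with range $h$, and suppose that all gains equal one or that all $\mu_i\ge1/\Gamma$. Then $R(W,S,u)\ge c\log d(u,S)-C$.*

*In both cases, the average error is at least $c\log(n/|S|)-C$. The constants depend only on $\Gamma$ and $h$.*

*Proof.* (a) This is the standard resistance estimate. Let $r=d(u,S)\ge2$. The function
$$v\mapsto\left(1-\frac{\log\max\{1,d(u,v)\}}{\log r}\right)_+$$
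equals one at $u$ and vanishes on $S$. Each dyadic annulus around $u$ contributes at most $C/\log^2r$ to its Dirichlet energy. The resistance is therefore at least $c\log r$. Disturbances only increase (2).

(b) The degrees within range $h$ are bounded, so either assumption gives $q_v\ge c(1+g_v^2)$. Assume that the error is finite, and write $d_v=d(u,v)$ and $p_t(v)=p_t(u,v)$.

For each power of two $r$ with $2h\le r\le d(u,S)/2$, define
$$\varphi_r(v)=\min\{1,(2-d_v/r)_+\},\qquad y_r(t)=\sum_v\varphi_r(v)p_t(v).$$
Since $y_r(0)=1$ and $y_r$ is square integrable,
$$1\le2\int_0^\infty y_r|\dot y_r|\,dt\le\int_0^\infty\left(r\dot y_r^2+y_r^2/r\right)dt. \tag{8}$$

As $\varphi_r$ vanishes on $S$, we have $\dot y_r=\sum_{v,j}p_t(v)W_{vj}(\varphi_r(j)-\varphi_r(v))$. The Cauchy–Schwarz inequality and the volume bound give
$$r\dot y_r^2\le C\sum_{r/2<d_v<3r}g_v^2p_t(v)^2,\qquad \frac{y_r^2}r\le\frac C{\sqrt r}\sum_{d_v\le2r}\sqrt{1+d_v}\;p_t(v)^2.$$
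Summed over $r$, the right sides are at most $C\sum_vq_vp_t(v)^2$. By (2) and (8), the number of values of $r$ is at most $CR(W,S,u)$.

For the last claim, the volume bounds imply that half of the agents are at distance at least $c\sqrt{n/|S|}$ from $S$ when $n/|S|$ is large. ∎

**Corollary 1.** *Consider Ahlfors $\alpha$-regular networks with $n\to\infty$ and noise intensities $\nu_{ij}\in[1/\Gamma,\Gamma]$, where $\alpha$ and $\Gamma$ are fixed.*

*(a) Static nonnegative weights of unit gain and bounded range can keep the error bounded with one leader if and only if $\alpha>1$. In that case, range three suffices and any agent can be the leader.*

*(b) If $\alpha\le2$, bounded average error under $W^{\rm iv}$ requires $\Omega(n)$ leaders.*

*Proof.* A connected family of this kind has $\alpha\ge1$. Combine Lemma 2 with Theorems 1 and 2. ∎

In this setting, every follower has error at least $c$ under any unit-gain weights of range three, since $p_t(u,u)\ge e^{-t}$ and $q_u\ge c$. For $\alpha>1$, one arbitrary leader with **static-$W$** therefore has total error within a constant factor of the best joint choice of such weights and $n/2$ leaders.

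## V. Weight Selection in Dynamic Networks

The weights of Section IV use three-hop measurements and are tailored to one graph and one leader set. In two dimensions, we can use the existing links, ignore the leader set, and allow the weights to vary in time.

### A. Weights Under Arbitrarily Time-Varying Links

Let $G$ be a planar deployment. A *schedule* is a symmetric family of measurable functions $\kappa_{ij}(t)\in[0,\Gamma]$, such that $\kappa_{ij}(t)\ge1/\Gamma$ on $E$ and $\kappa_{ij}(t)=0$ when $d(i,j)>\Gamma$. Thus the links of $G$ may change in strength, and other short links may appear and fail arbitrarily.

A *circulation* is a matrix $b$ supported on $E$ with $b_{ij}=-b_{ji}$ and $\sum_jb_{ij}=0$. Given constants $m_i\in[1/\Gamma,\Gamma]$, consider the weights
$$W_{ij}(t)=\frac{\kappa_{ij}(t)+\eta\,b_{ij}}{m_i}. \tag{9}$$
They are nonnegative if $|b_{ij}|\le1$ and $\eta\le1/\Gamma$, and $b$ does not change any agent's gain.

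If the link noise intensities are static and bounded above and below, then $\kappa_{ij}=\nu_{ij}^{-1}$ and $m_i=D_i$ are allowed after enlarging $\Gamma$. In that case, (9) is a perturbation of $W^{\rm iv}$ of order $\eta$.

**Theorem 3.** *Every planar deployment has a circulation $b$ with $|b_{ij}|\le1$, depending only on the graph and the positions, with the following properties. Let $0<\eta\le1/\Gamma$, and use the weights (9) with any schedule and any constants $m_i$ as above.*

*(a) For every nonempty leader set $S$ and every follower $u$,*
$$R(W,S,u)\le C\log(2/\eta).$$

*(b) If there are no leaders, let $e=x-x^*$ with $e(0)=0$, and let $\pi_i=m_i/\sum_jm_j$. Then $\mathbf E\,(e_u(T)-\pi^\top e(T))^2\le C\log(2/\eta)$ for all $u$ and $T$.*

*The constant depends only on $\Gamma$.*

Among all reference values, the ordinary average minimizes the sum of squared deviations. Part (b) therefore also bounds the per-agent deviation from average studied in [3]. It shows that the logarithmic limit of [3] in two dimensions fails once spatial invariance and reflection symmetry are dropped, even for arbitrarily small changes to the weights.

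### B. Construction of the Circulation

If $n$ is below a constant, take $b=0$. The claims then follow because the smallest eigenvalue of the grounded Laplacian, and the spectral gap of the full Laplacian, are at least $c$ at all times. We now assume that $n$ is large.

Cut the torus along a horizontal circle, or cut the square along a central segment of half its width. The result is a polygonal annulus, which has a piecewise affine homeomorphism onto a cylinder of comparable size. By scaling, the map is bi-Lipschitz for the path metrics with absolute constants.

Divide the cylinder into $N\times N$ square cells of sufficiently large constant side. Index them by *sites* $s=(a,y)\in\mathbb Z_N\times\{0,\dots,N-1\}$. Definition 4 gives the following facts.

- **(G1)** Every cell contains between one and $C$ agents. Agents in the same or adjacent cells are within $C$ hops.
- **(G2)** Two agents within a bounded number of hops either lie in cells a bounded distance apart, or both lie within a bounded number of rows of the cylinder's boundary.

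Choose one agent in each cell and identify it with the site. Write $y=\sum_jy_j4^j$ in base four, and set
$$\sigma(y)=c_0\sum_{j\ge0}3^{-j}\operatorname{sgn}\left(\tfrac32-y_j\right). \tag{10}$$
For every site $(a,y)$, send $\sigma(y)$ units of flow to $(a+1,y)$ along a shortest path in $G$. Let $b_{ij}$ be the net flow from $i$ to $j$.

Each row closes up, so $b$ is a circulation. The paths have bounded length and overlap, so a small constant $c_0$ ensures $|b_{ij}|\le1$. At every scale, (10) produces adjacent bands of rows whose average flows have opposite signs.

### C. Analysis of the Error

Schedules remain schedules under time reversal and time shifts. By Lemma 1, it suffices to study the walk for an arbitrary schedule on $[0,\infty)$. We first omit the killing.

Let $p_t$ be the distribution of the walk, and let $f_t(i)=p_t(i)/m_i$. Writing $L_t$ for the Laplacian of $\kappa(t)$, and $mf$ for the entrywise product, we have
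$$m\dot f=-L_tf-\eta\,bf. \tag{11}$$

Put $\|f\|_m^2=\sum_im_if_i^2$ and $\|\nabla f\|^2=\sum_{(i,j)\in E}(f_i-f_j)^2$. Since $b$ is antisymmetric with zero row sums, and all links span boundedly many hops,
$$\frac d{dt}\|f\|_m^2\le-c\|\nabla f\|^2,\qquad\|\dot f\|\le C\|\nabla f\|. \tag{12}$$

The next lemma is the main estimate. It shows that a solution with little dissipation is nearly constant over a rectangle that is much longer than it is high.

**Lemma 5.** *Let $\ell=4^j$ with $4\ell^2\le N$, and let $\beta_j=\max\{1,\eta(4/3)^j\}$. Let $f\ge0$ solve (11), with $\sum_im_if_i=1$. For a time interval $I$ of length $\ell^3$, put*
$$\mathcal D^2=\ell^{-3}\int_I\|\nabla f_t\|^2dt.$$
*Then, for all $t\in I$ and all integers $1\le L\le N/2$ and $1\le H\le N$,*
$$\|f_t\|_m\le C\left(\ell^3+H+L/\beta_j\right)\mathcal D+C(LH)^{-1/2}.$$
*The same holds with $-b$ in place of $b$.*

The proof is in Appendix B.

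**Lemma 6.** *Let $\gamma=\frac18\log_4\frac43$. For $f$ as in Lemma 5, defined for all times $t\ge0$, and for $1\le T\le N^2$,*
$$\|f_T\|_m^2\le C\,\Theta(T),\qquad\Theta(T)=\frac1{T\max\{1,\eta T^\gamma\}}+\frac1{N\sqrt T}.$$

*Proof.* For bounded $T$, this follows from $\|f_T\|_m\le C$. For large $T$, let $j$ be the largest integer with $\ell=4^j\le T^{1/8}$. Then $4\ell^2\le N$ and $\beta_j\ge c\max\{1,\eta T^\gamma\}$.

By (12) and the pigeonhole principle, some interval $I\subset[T/2,T]$ of length $\ell^3$ has
$$\mathcal D\le CT^{-1/2}\|f_{T/2}\|_m.$$
Take $H=\lfloor c_1\sqrt T\rfloor$ and $L=\lfloor\min\{\beta_jH,N/2\}\rfloor$, where $c_1$ is a small constant. The norm $\|f_t\|_m$ is nonincreasing, so for $T$ above a constant, Lemma 5 gives
$$\|f_T\|_m\le\tfrac14\|f_{T/2}\|_m+C\sqrt{\Theta(T)}.$$
Since $\Theta(T/2)\le4\Theta(T)$, the result follows by induction over dyadic time scales. ∎

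*Proof of Theorem 3.* Put $\Lambda=\log(2/\eta)$. Splitting the integral at $t=\eta^{-1/\gamma}$ gives $\int_1^{N^2}\Theta(t)\,dt\le C\Lambda$. Hence
$$\int_0^{N^2}\|p_t\|^2dt\le C\Lambda,\qquad\|p_{N^2}\|\le C/N. \tag{13}$$

The distribution $\pi$ is stationary at all times. Apply the first inequality of (12) to $f$ minus its weighted mean, and use the Poincaré inequality on the cylinder. This yields
$$\|p_t-\pi\|\le CN^{-1}e^{-ct/N^2},\qquad t\ge N^2. \tag{14}$$
Since $q_v\le C$ and $\|\pi\|\le C/N$, the error in (b) is at most $C\int_0^\infty\|p_t-\pi\|^2dt\le C\Lambda$.

For (a), fix a leader $v$. Let $P_{s,t}(u,v)$ be the transition probability of the walk without killing. As $s$ decreases, $P_{s,t}(\cdot,v)/m_v$ solves (11) with $-b$ in place of $b$ and a reversed schedule. Lemma 6 and the argument for (14) therefore apply to the columns of $P_{s,t}$ as well as its rows.

Split a time interval at its midpoint and apply the Cauchy–Schwarz inequality. Uniformly in $s$ and $u$, we get
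$$P_{s,s+t}(u,v)\le C\Theta(t/2)\quad(2\le t\le2N^2),$$
$$|P_{s,s+t}(u,v)-\pi_v|\le CN^{-2}e^{-ct/N^2}\quad(t\ge2N^2).$$

Choose a large constant $C_1$, and consider any period of length $C_1N^2$. From any initial state, the expected time spent at $v$ in that period is at least $c$, by the second bound. Conditional on hitting $v$, it is at most $C\Lambda$, by both bounds and the strong Markov property. Thus the walk hits $v$ in each period with probability at least $c/\Lambda$. The time $\tau$ at which it reaches $S$ satisfies $\mathbf E\tau\le CN^2\Lambda$.

Let $p^S_t\le p_t$ be the killed distribution. For $t\ge N^2$, condition on the position at time $t-N^2$ and use (13) to get
$$\|p^S_t\|\le CN^{-1}\Pr(\tau>t-N^2).$$
Therefore
$$\int_0^\infty\|p_t^S\|^2dt\le C\Lambda+CN^{-2}\,\mathbf E\tau\le C\Lambda.$$
Lemma 1 completes the proof. ∎

### D. Optimality of the Bound

**Theorem 4.** *On the nearest-neighbor torus $\mathbb Z_N^2$ with $\nu_{ij}=1$, let $W$ be static with range one. Suppose that $|W_{ij}-\frac14|\le\eta\le\frac18$ on every link, where $\eta>0$. Then, with absolute constants,*
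$$R(W,S,u)\ge c\log\min\{1/\eta,\,d(u,S)\}-C.$$

*Proof.* Lift the walk to $\mathbb Z^2$. Its displacement at time $t$ is a martingale with second moment at most $2t$, plus a drift of size at most $4\eta t$.

For $1\le t\le c\min\{\eta^{-2},d(u,S)^2\}$, Doob's inequality shows that with probability at least $1/2$ the walk stays within distance $C\sqrt t$ of $u$ and avoids $S$. Hence $\|p_t(u,\cdot)\|^2\ge c/t$. Since $q_v\ge1/16$, the claim follows from (2). ∎

## VI. Conclusions

In this paper, we studied how many leaders a linear MAS needs to keep its error bounded under link noise of bounded intensity. One arbitrary leader suffices in planar deployments, after a small fixed perturbation of weights that are bounded above and below. One leader also suffices in Ahlfors-regular networks of every dimension above one, if measurements over three hops are available. With link noise bounded below, no static nonnegative unit-gain weights of bounded range achieve this in dimension one.

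The constants in our bounds have not been optimized, and we do not determine the network size at which the new weights outperform the inverse-variance weights. Theorem 1 does not cover link failures. Theorem 3 requires the links of $G$ to remain active and the normalizations $m_i$ to remain fixed. Characterizing all networks that admit bounded error using only their existing links remains open.

## References

[1] A. Clark, L. Bushnell, and R. Poovendran, "A supermodular optimization framework for leader selection under link noise in linear multi-agent systems," *IEEE Trans. Autom. Control*, 2014. arXiv:1208.0946.

[2] P. Barooah and J. P. Hespanha, "Graph effective resistance and distributed control: Spectral properties and applications," *Proc. IEEE CDC*, 2006.

[3] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, 2012. arXiv:1112.4011.

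[4] S. Patterson and B. Bamieh, "Leader selection for optimal network coherence," *Proc. IEEE CDC*, 2010.

[5] F. Lin, M. Fardad, and M. R. Jovanović, "Algorithms for leader selection in stochastically forced consensus networks," arXiv:1302.0450.

[6] H. Li, R. Peng, L. Shan, Y. Yi, and Z. Zhang, "Current flow group closeness centrality for complex networks," arXiv:1802.02556.

[7] S. Patterson and B. Bamieh, "Consensus and coherence in fractal networks," *IEEE Trans. Control Netw. Syst.*, 2014.

[8] E. Tegling, P. Mitra, H. Sandberg, and B. Bamieh, "On fundamental limitations of dynamic feedback control in regular large-scale networks," arXiv:1710.02880.

[9] A. Jadbabaie and A. Olshevsky, "Scaling laws for consensus protocols subject to noise," arXiv:1508.00036.

[10] H. Hao, P. Barooah, and P. G. Mehta, "Stability margin scaling laws for distributed formation control as a function of network structure," arXiv:1005.0351.

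[11] F. Lin, M. Fardad, and M. R. Jovanović, "Optimal control of vehicular formations with nearest neighbor interactions," arXiv:1112.4113.

[12] F. Lin, "Performance of leader-follower multi-agent systems in directed networks," arXiv:1606.02269.

[13] G. Matheron and G. de Marsily, "Is transport in porous media always diffusive? A counterexample," *Water Resour. Res.*, 1980.

[14] M. Campanino and D. Petritis, "Random walks on randomly oriented lattices," *Markov Process. Related Fields*, 2003.

[15] D. Wei, "Diffusion and mixing in fluid flow via the resolvent estimate," *Sci. China Math.*, 2021.

[16] H. Nakano, Y. Minami, and S. Sasa, "Long-range phase order in two dimensions under shear flow," *Phys. Rev. Lett.*, 2021.

[17] J. Nash, "Continuity of solutions of parabolic and elliptic equations," *Amer. J. Math.*, 1958.

[18] F. Bouchut, "Hypoelliptic regularity in kinetic equations," *J. Math. Pures Appl.*, 2002.

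[19] I. Benjamini, R. Pemantle, and Y. Peres, "Unpredictable paths and percolation," *Ann. Probab.*, 1998.

[20] P. Diaconis, S. Holmes, and R. M. Neal, "Analysis of a nonreversible Markov chain sampler," *Ann. Appl. Probab.*, 2000.

[21] C. J. Bishop and P. W. Jones, "Wiggly sets and limit sets," *Ark. Mat.*, 1997.

## Appendix A: Proof of Lemma 3

We use induction on the level $j$ of the branch $P$. There is nothing to do for $j=0$. For $j\ge1$, process the windows of levels $i=j,j-1,\dots,1$ in this order.

*Choosing the children.* The bases already chosen for windows of level above $i$ are more than $6\ell_i$ apart. A level-$i$ window therefore contains at most one of them. Divide the window into thirds, and choose two thirds that contain no such base.

In each chosen third, let $v$ be a middle vertex and put $r=\ell_i/24\ge r_0$. Non-flatness gives $w\in B(v,r)$ with $d(w,P)\ge\lambda r\ge\ell_{i-1}$. Take a shortest path from $P$ to $w$, starting at $o\in P$. Its first $\ell_{i-1}$ vertices after $o$ form a branch of level $i-1$ over $P$ with base $o$.

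We have $d(o,v)\le2r=\ell_i/12$. Since $P$ is a shortest path, $o$ lies in the chosen third, at distance at least $\ell_i/12-1>6\ell_{i-1}$ from its ends. This gives the required separation.

*Disjointness.* By induction, complete each child inside its own cone, which avoids $P$. If $y$ lies in the cone of a child of level $l$ with base $o$, then for some $t\le\ell_l$,
$$d(y,P)\ge t/2,\qquad d(y,o)\le3t/2.$$
In particular, $d(y,o)\le3d(y,P)$ and $d(y,o)\le\frac32\ell_l$.

Suppose that $y$ also lies in the cone of another child, of level at least $l$ and with base $o'$. Then
$$d(o,o')\le d(y,o)+3d(y,P)\le4d(y,o)\le6\ell_l,$$
which contradicts the separation. The children's cones are therefore disjoint.

Finally, $o=v_s$ for some $s>6\ell_l$, so $B(o,\frac32\ell_l)\subset B(v_s,s/2)$. The whole tree lies in the cone of $P$. ∎

## Appendix B: Proof of Lemma 5

We identify a function on sites with the function on agents that is constant on each cell. By (G1), the two norms are comparable. Also by (G1), the differences of $f$ between adjacent sites, and between agents and their sites, have norm at most $C\|\nabla f\|$.

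We use the following form of the Poincaré inequality.

**(P)** *If a matrix $J$ has zero row sums and bounded absolute row and column sums, and couples only cells within distance $r\ge1$, then $\|Jf\|\le Cr\|\nabla f\|$.*

To see this, tile the cylinder by boxes of side comparable to $\min\{r,N\}$. For the rows of $J$ in one box, subtract from $f$ its mean on the $r$-neighborhood of that box. Apply Schur's test and the grid Poincaré inequality on this neighborhood. Then sum over the boxes, whose neighborhoods have bounded overlap.

*Step 1: Test functions.* A *tent of width $k$* is a translate of the convolution of two uniform distributions on $k$ consecutive integers. It has sum one, is supported on $2k-1$ points, has height $1/k$, and has increments at most $1/k^2$ in absolute value.

For each row $y$, choose a band $[4\ell k,4\ell(k+1))\subset\{0,\dots,N-1\}$ whose rows are all within $8\ell$ of $y$. Let $\chi_y^+$ and $\chi_y^-$ be tents of width $\ell$ supported in the first and second halves of this band.

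Consider the average of (10) against these tents. Terms with index below $j$ have mean zero and period dividing $\ell$, so they average to zero. The term with index $j$ equals $\pm c_03^{-j}$ on the support. The remaining terms total at most $\frac12c_03^{-j}$ in absolute value. Hence
$$\pm\sum_{y'}\sigma(y')\chi_y^\pm(y')\ge\tfrac12c_03^{-j}. \tag{15}$$

Let $\zeta$ be the centered tent of width $\ell^2$ on $\mathbb Z_N$. For a site $s=(a,y)$ and an agent $i$ in cell $(a',y')$, define
$$k_s^\pm(i)=\zeta(a'-a)\chi_y^\pm(y'),\qquad M_s^\pm=\sum_im_ik_s^\pm(i),\qquad k_s=\frac{k_s^+}{M_s^+}-\frac{k_s^-}{M_s^-}.$$
By (G1), $c\le M_s^\pm\le C$. Let $(Qf)(s)=\sum_ik_s(i)f_i$. Each row and column of $Q$ has $O(\ell^3)$ nonzero entries, each of size $O(\ell^{-3})$.

Since $\sum_im_ik_s(i)=0$, (P) gives
$$\|Q(mf)\|\le C\ell^2\|\nabla f\|. \tag{16}$$

For agents $i,i'$ within a bounded number of hops,
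$$|k_s(i)-k_s(i')|\le C\ell^{-4}. \tag{17}$$
In the first case of (G2), this follows from the increments of the tents. In the second case, both values are $O(\ell^{-4})$, because $\chi_y^\pm$ vanishes outside $\{0,\dots,N-1\}$ and is therefore $O(\ell^{-2})$ near the boundary.

Summation by parts, (17) and Schur's test now give
$$\|QL_tf\|\le C\ell^{-1}\|\nabla f\|. \tag{18}$$

*Step 2: The transport term.* A unit flow along a path $i_0,\dots,i_h$ contributes
$$\sum_{l<h}\big(k_s(i_l)f(i_{l+1})-k_s(i_{l+1})f(i_l)\big)$$
to $(Qbf)(s)$. This equals $k_s(i_0)f(i_h)-k_s(i_h)f(i_0)$, plus the same sum with $k_s$ and $f$ replaced by $k_s-k_s(i_0)$ and $f-f(i_0)$. By (17) and Schur's test, these last sums, over all paths defining $b$, have total norm at most $C\ell^{-1}\|\nabla f\|$.

Define
$$(Yf)(a,y)=\sum_{a'}\zeta(a'-a)\big(f(a'+1,y)-f(a'-1,y)\big).$$
The remaining terms of $(Qbf)(s)$ sum to
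$$\sum_{y'}\sigma(y')\left(\frac{\chi_y^+(y')}{M_s^+}-\frac{\chi_y^-(y')}{M_s^-}\right)(Yf)(a,y').$$

The operator $Y$ is a horizontal convolution whose kernel has absolute sum at most $C\ell^{-2}$. The vertical differences of $Yf$ therefore have norm at most $C\ell^{-2}\|\nabla f\|$. Since $|y'-y|\le8\ell$, replacing $(Yf)(a,y')$ by $(Yf)(a,y)$ changes the expression by at most $C\ell^{-1}\|\nabla f\|$ in norm.

By (15), there is thus a diagonal matrix $\Sigma$, independent of $f$ and of time, with diagonal entries at least $c3^{-j}$, such that
$$\|Qbf-\Sigma Yf\|\le C\ell^{-1}\|\nabla f\|. \tag{19}$$

*Step 3: Averaging in time.* Let $\vartheta$ be the symmetric triangular probability density on $I$. It vanishes at the ends of $I$, and satisfies $\vartheta\le2\ell^{-3}$ and $|\vartheta'|\le4\ell^{-6}$. Put $\bar f=\int_I\vartheta f_t\,dt$, so that $\|\nabla\bar f\|\le C\mathcal D$.

Apply $Q$ to (11), multiply by $\vartheta$, and integrate by parts in time. By (16), (18) and (19),
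$$\eta\|\Sigma Y\bar f\|\le\int_I\left(C\ell^2|\vartheta'|+C\ell^{-1}\vartheta\right)\|\nabla f_t\|\,dt\le C\ell^{-1}\mathcal D.$$
Thus $\|Y\bar f\|\le C\eta^{-1}(3/4)^j\mathcal D$. We also have $\|Y\bar f\|\le C\|\nabla\bar f\|$. Together these give
$$\|Y\bar f\|\le C\mathcal D/\beta_j. \tag{20}$$

*Step 4: Averaging in space.* Let $F(a,y)=\sum_{a'}\zeta(a'-a)\bar f(a',y)$. By (12) and (P),
$$\|f_t-F\|\le C\ell^3\mathcal D\qquad(t\in I).$$
The function $F$ is nonnegative with sum at most $C$, and its vertical differences have norm at most $C\mathcal D$. By (20), a horizontal shift by two changes $F$ by at most $C\mathcal D/\beta_j$ in norm.

Average $F$ over the distinct horizontal shifts $0,2,\dots,2(L-1)$. Partition the rows into intervals of length between $H$ and $2H$, and average vertically within each interval. The result $\tilde F$ satisfies
$$\|F-\tilde F\|\le C(L/\beta_j+H)\mathcal D,\qquad\|\tilde F\|^2\le\Big(\max_s\tilde F(s)\Big)\sum_s\tilde F(s)\le\frac C{LH}.$$
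The triangle inequality proves the lemma. The sign of $b$ does not affect Step 3, so the same proof applies to $-b$. ∎
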